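\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{cl\,conv}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}

\title{A short proof of the ideal formulation for rank-one convex functions with constrained indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, G\'omez and K\"u\c{c}\"ukyavuz determined the closed convex hull of the epigraph of a rank-one convex function whose indicator variables obey arbitrary combinatorial constraints. We give a short geometric proof of their theorem. Over the convex hull of the nonzero indicator vectors, the set in question is a Cartesian product. Any other point of the formulation with nonzero indicators reaches this product when it is scaled away from the origin, and so lies between two points of the hull. The argument works in the original variables and solves no auxiliary optimization problem. We also deduce the extended formulation for indicators that split into mutually exclusive groups.
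\end{abstract}

\section{Introduction}

Let $Q\subseteq\{0,1\}^p$, let $h\in\R^p$ have no zero entry, and let $f:\R\to\R$ be convex with $f(0)=0$. This paper concerns the closed convex hull of
\[
Z_Q=\left\{(z,\beta,t)\in Q\times\R^p\times\R \;\middle|\; f(h^\top\beta)\le t,\ \ \beta_i(1-z_i)=0\ \ \forall i\in[p]\right\}.
\]
In sparse regression, $f(h^\top\beta)$ is the loss on one observation and $z$ records which coefficients may be nonzero. The set $Q$ lists the admissible supports. It may bound their size, exclude collinear features \cite{BK}, or impose a hierarchy \cite{BTT}.

For $p=1$ the hull is given by the perspective reformulation \cite{CS,FG,GL}. Atamt\"urk and G\'omez \cite{AG} found it for quadratic $f$ and $Q=\{0,1\}^p$. Wei, G\'omez and K\"u\c{c}\"ukyavuz \cite[Theorems 1 and 2]{WGK} then settled the case of arbitrary $f$ and $Q$. Their proof minimizes a linear objective over both $Z_Q$ and the proposed formulation. After treating the unbounded cases, it relaxes the second problem by Fenchel's inequality and shows, in two subcases, that the relaxation has an integral optimum. It then matches this value in $Z_Q$, according to whether the supremum defining the conjugate of $f$ is attained.

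The closest later work is by Shafiee and K{\i}l{\i}n\c{c}-Karzan \cite{SK}, whose approach is constructive. They use recession directions to pass to a lifted set with one new binary variable. They convexify it through a general theorem on conic mixed-binary sets, with further tools for linking constraints and for closures in the lifted space. The outcome \cite[Theorem 3]{SK} is an extended formulation over a $0/1$ polytope in $\R^{p+1}$. To recover the inequalities of \cite{WGK}, one must still describe that polytope and eliminate the new variable. Their framework also handles sign constraints on $\beta$, which we do not consider. Other derivations assume that $Q=\{0,1\}^p$ \cite{HG} or that $f$ is quadratic \cite{WAGK,CFGHL}.

\medskip
\textbf{Our contributions.} We prove the main theorem of \cite{WGK} (Theorem~\ref{thm:conn} below) in full generality. Its difficult inclusion takes two steps. First, when $z$ is a convex combination of nonzero points of $Q$, the inequality $f(h^\top\beta)\le t$ already puts $(z,\beta,t)$ in the hull. Second, we scale the whole point $(z,\beta,t)$ until $z$ first becomes such a combination. A linear inequality is tight at that moment, and the corresponding constraint of the formulation is exactly what the first step requires. This replaces the Fenchel relaxation, the integrality analysis and the attainment argument of \cite{WGK}. It needs none of the lifting, conic convexification and projection involved in the route through \cite{SK}. We use just two outside facts \cite[Corollary 11.5.1 and Theorem 12.1]{R}: the closed convex hull of a set is the intersection of the closed half-spaces containing it, and a closed convex function is the supremum of its affine minorants.

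The ingredients have precedents. The first step starts from the observation in \cite{WGK} that a bounded linear objective has equal coefficients on variables that can be active together. The recession directions of \cite{SK} express the same fact. Rescaling of $z$ alone occurs in the integrality analysis and the appendix of \cite{WGK}. Joining an epigraph to the origin is the classical picture behind the perspective reformulation \cite{CS,GL}, and it underlies \cite[Proposition 1]{SK}. Our contribution is to apply this picture to all nonzero indicator vectors at once, in the original space, and to read off the required constraint at the point of first entry.

\medskip
\textbf{Notation.} We write $[p]=\{1,\dots,p\}$, $e_i$ for the unit vectors, and $\zero$ and $\one$ for the all-zero and all-one vectors. The symbols $\conv$ and $\clconv$ stand for the convex hull and its closure. The closed perspective of $f$ is
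\[
g(s,w)=wf(s/w)\quad(w>0),\qquad g(s,0)=\lim_{w\downarrow0}wf(s/w)\in\R\cup\{+\infty\}.
\]
Thus $g(s,1)=f(s)$, $g(0,0)=0$, and $g(\lambda s,\lambda w)=\lambda g(s,w)$ for $\lambda>0$.

\section{Convexification of $Z_Q$}

We make the same two normalizations as \cite{WGK}. The change of variables $\beta_i\mapsto h_i\beta_i$ lets us take $h=\one$. We also suppose that each $i\in[p]$ has $q_i=1$ for some $q\in Q$, since any other coordinate is identically zero and can be deleted. In particular, $Q^0=Q\setminus\{\zero\}$ is nonempty.

Throughout, $\mathcal F\subseteq\R^p$ is any finite set, possibly empty, such that
\begin{equation}\label{eq:F}
\conv(Q^0)=\left\{z\in\conv(Q)\;\middle|\;\pi^\top z\ge1\ \ \forall\pi\in\mathcal F\right\}.
\end{equation}
Such a set exists, as noted in \cite{WGK}. Indeed, in a finite description of $\conv(Q^0)$ by inequalities $\pi^\top z\ge\pi_0$, those with $\pi_0\le0$ hold on $\conv(Q)$, and the others can be divided by $\pi_0$.

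\begin{definition}
The graph $G_Q$ has vertex set $[p]$. Distinct vertices $i,j$ are adjacent when $q_i=q_j=1$ for some $q\in Q$.
\end{definition}

\subsection{The connected case}

We begin with the standard properties of the perspective, proved here for completeness.

\begin{lemma}\label{lem:g}
On $\R\times\R_+$, the function $g$ is convex, lower semicontinuous, and nonincreasing in its second argument.
\end{lemma}

\begin{proof}
Write $f(s)=\sup_{(a,b)\in L}(as-b)$, where $L$ indexes the affine minorants of $f$. Each has $b\ge0$, because $f(0)=0$. For $w>0$ we get
\begin{equation}\label{eq:sup}
g(s,w)=\sup_{(a,b)\in L}(as-bw).
\end{equation}
This is nonincreasing in $w$, so its limit as $w\downarrow0$ is its supremum over $w>0$. Exchanging the two suprema gives \eqref{eq:sup} at $w=0$ too. All three properties follow from \eqref{eq:sup}.
\end{proof}

For $\pi\in\mathcal F$ we have $\pi^\top z\ge1$ on $Q^0$, and hence $\pi^\top z\ge0$ on $\conv(Q)$. We may therefore define
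\[
Y=\left\{(z,\beta,t)\in\conv(Q)\times\R^p\times\R\;\middle|\; t\ge f(\one^\top\beta),\ \ t\ge g(\one^\top\beta,\pi^\top z)\ \ \forall\pi\in\mathcal F\right\}.
\]

\begin{proposition}\label{prop:valid}
The set $Y$ is closed and convex, and it contains $Z_Q$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:g} shows that $Y$ is closed and convex. Let $(z,\beta,t)\in Z_Q$ and $\pi\in\mathcal F$. If $z\ne\zero$, then $g(\one^\top\beta,\pi^\top z)\le g(\one^\top\beta,1)\le t$. If $z=\zero$, then $\beta=\zero$ and $g(0,0)=f(0)\le t$.
\end{proof}

The main theorem says that nothing more is needed.

\begin{theorem}[{\cite[Theorem 1]{WGK}}]\label{thm:conn}
If $G_Q$ is connected, then $\clconv(Z_Q)=Y$.
\end{theorem}

We first treat the points that lie over $\conv(Q^0)$.

\begin{lemma}\label{lem:base}
If $G_Q$ is connected, then $\clconv(Z_Q)$ contains the product
\[
B=\conv(Q^0)\times\left\{(\beta,t)\;\middle|\;f(\one^\top\beta)\le t\right\}.
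\]
\end{lemma}

\begin{proof}
It suffices to show that every inequality $a^\top z+b^\top\beta+ct\ge d$ valid for $Z_Q$ holds on $B$. If $i\ne j$ and $q\in Q$ has $q_i=q_j=1$, then $(q,\kappa(e_i-e_j),0)\in Z_Q$ for all $\kappa\in\R$, which forces $b_i=b_j$. By connectivity, all entries of $b$ are equal.

Now let $q\in Q^0$ and $f(\one^\top\beta)\le t$, and choose $i$ with $q_i=1$. The left side of the inequality has the same value at $(q,\beta,t)$ as at $(q,(\one^\top\beta)e_i,t)\in Z_Q$. So the inequality holds at $(q,\beta,t)$, and by taking convex combinations in $q$ it holds on $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
Put $C=\clconv(Z_Q)$. Proposition~\ref{prop:valid} gives $C\subseteq Y$. Conversely, let $x=(z,\beta,t)\in Y$. We may assume $z\ne\zero$: otherwise replace $x$ by $(1-\varepsilon)x+\varepsilon(q,\zero,0)\in Y$, with $q\in Q^0$, and let $\varepsilon\downarrow0$.

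Write $z$ as a convex combination of points of $Q$. Discarding the point $\zero$, if it occurs, and renormalizing the weights shows that $\lambda z\in\conv(Q^0)$ for some $\lambda\ge1$. Since $\conv(Q^0)$ is closed, we can take the least such $\lambda$. If $\lambda=1$, then $x\in B\subseteq C$.

Suppose $\lambda>1$. Then $z\notin\conv(Q^0)$, so $\zero\in Q$ and the origin belongs to $Z_Q$. The segment from $z$ to $\lambda z$ lies in $\conv(Q)$. Hence $\pi^\top(\lambda z)=1$ for some $\pi\in\mathcal F$, for if the finitely many inequalities in \eqref{eq:F} were all strict at $\lambda z$, we could decrease $\lambda$. The constraint of $Y$ indexed by this $\pi$ is $t\ge g(\one^\top\beta,1/\lambda)$, that is,
\[
\lambda t\ge f\bigl(\one^\top(\lambda\beta)\bigr).
\]
Thus $\lambda x\in B\subseteq C$. As $x$ lies between the origin and $\lambda x$, it belongs to $C$.
\end{proof}

The proof also gives the shape of the hull. It is the product $B$ when $\zero\notin Q$. When $\zero\in Q$, it is the closure of the union of the segments joining the origin to $B$.

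\subsection{The general case}

Let $V_1,\dots,V_k$ be the vertex sets of the components of $G_Q$. For $v\in\R^p$, let $v^\ell$ agree with $v$ on $V_\ell$ and vanish elsewhere, and put $Q_\ell=\{q\in Q\mid q=q^\ell\}$. The support of a point of $Q$ is a clique of $G_Q$, so it lies in one component. Consequently $Z_Q=\bigcup_\ell Z_{Q_\ell}$, each $Q_\ell$ has a nonzero point, and Theorem~\ref{thm:conn} applies to $Q_\ell$ in the coordinates $V_\ell$. Write $\conv(Q_\ell)=\{z\mid A^\ell z\le\delta^\ell\}$, and let $\mathcal F_\ell$ be a finite set satisfying \eqref{eq:F} for $Q_\ell$.

\begin{theorem}[{\cite[Theorem 2]{WGK}}]\label{thm:gen}
A point $(z,\beta,t)$ lies in $\clconv(Z_Q)$ if and only if there are $\alpha\in\R^k_+$ and $\tau\in\R^k$ with $\one^\top\alpha=1$ and $\one^\top\tau=t$ such that, for every $\ell\in[k]$,
\begin{equation}\label{eq:ext}
A^\ell z^\ell\le\alpha_\ell\delta^\ell,\qquad
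\tau_\ell\ge g(\one^\top\beta^\ell,\alpha_\ell),\qquad
\tau_\ell\ge g(\one^\top\beta^\ell,\pi^\top z^\ell)\ \ \forall\pi\in\mathcal F_\ell.
\end{equation}
\end{theorem}

As in \cite{WGK}, this follows from the connected case by the disjunctive argument of Ceria and Soares \cite{CS}. Here that argument is short enough to give in full.

\begin{proof}
Let $S$ be the set of all solutions $(z,\beta,t,\alpha,\tau)$, and let $X$ be its projection onto $(z,\beta,t)$. Since $\conv(Q_\ell)$ is a nonempty polytope, the first condition in \eqref{eq:ext} means $z^\ell\in\alpha_\ell\conv(Q_\ell)$, even when $\alpha_\ell=0$. So $\pi^\top z^\ell\ge0$, and $S$ is closed and convex by Lemma~\ref{lem:g}. If $(z,\beta,t)$ stays bounded, so does $(\alpha,\tau)$, because $\alpha$ lies in a simplex and the $\tau_\ell$ are bounded below by \eqref{eq:sup} and sum to $t$. Hence $X$ is closed and convex. By Proposition~\ref{prop:valid}, a point of $Z_{Q_\ell}$ lifts to $S$ with $\alpha=e_\ell$ and $\tau=te_\ell$. Therefore $\clconv(Z_Q)\subseteq X$.

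Conversely, take a point of $S$ with all $\alpha_\ell>0$. Dividing \eqref{eq:ext} by $\alpha_\ell$ and applying Theorem~\ref{thm:conn} gives $(z^\ell,\beta^\ell,\tau_\ell)/\alpha_\ell\in\clconv(Z_{Q_\ell})$. The combination of these points with weights $\alpha_\ell$ is $(z,\beta,t)$, which thus lies in $\clconv(Z_Q)$. Averaging the lifts of one point from each $Z_{Q_\ell}$ shows that $S$ has a point with all $\alpha_\ell>0$. By convexity such points are dense in $S$, so $X\subseteq\clconv(Z_Q)$.
\end{proof}

\begin{remark}
The statement in \cite{WGK} uses variables $\hat z^\ell$ and $\hat\beta^\ell$ that sum to $z$ and $\beta$. They are to be read as vanishing outside $V_\ell$, as in \cite[\S3.2]{WGK}, and then they equal our $z^\ell$ and $\beta^\ell$. This reading is necessary. For $Q=\{\zero,e_1,e_2\}$ and $f(s)=s^2$, an unrestricted $\hat\beta^1$ would admit the point $(\zero,e_1-e_2,0)$, which violates the valid inequality $t\ge\beta_1^2+\beta_2^2$.
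\end{remark}

\section{Special cases}

The scaling factor in the proof of Theorem~\ref{thm:conn} is explicit: $\lambda$ is the largest of $1$ and the numbers $1/\pi^\top z$, $\pi\in\mathcal F$. We illustrate this with the cardinality constraint $Q=\{z\in\{0,1\}^p\mid\one^\top z\le r\}$, for a positive integer $r$, recovering formulations from \cite[\S3]{WGK}.

If $r\ge2$, then $G_Q$ is complete and we can take $\mathcal F=\{\one\}$. The hull consists of the points with $z\in\conv(Q)$ and
\[
t\ge g\bigl(\one^\top\beta,\min\{1,\one^\top z\}\bigr).
\]
Such a point lies in $B$ when $\one^\top z\ge1$. When $0<\one^\top z<1$, dividing it by $\one^\top z$ puts it in $B$.

If $r=1$, the components are single vertices and $\mathcal F_i=\{e_i\}$. In \eqref{eq:ext} we have $0\le z_i\le\alpha_i$, so by Lemma~\ref{lem:g} the third condition implies the second. The hull is then given by $z\ge\zero$, $\one^\top z\le1$ and $t\ge\sum_i g(\beta_i,z_i)$.

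\section{Conclusions}

The ideal formulation of \cite{WGK} follows from a product structure over $\conv(Q^0)$ and one rescaling. This also explains why it has one perspective constraint for each $\pi\in\mathcal F$: the constraint for $\pi$ governs the rays that enter $\conv(Q^0)$ through the hyperplane $\pi^\top z=1$. Finiteness of $f$ away from $0$ played no role. The proofs therefore hold unchanged for lower semicontinuous convex $f:\R\to\R\cup\{+\infty\}$ with $f(0)=0$, a class also treated in \cite{SK}.

\begin{thebibliography}{99}

\bibitem{AG} Atamt\"urk, A. and G\'omez, A. (2019). Rank-one convexification for sparse regression. arXiv:1901.10334.

\bibitem{BK} Bertsimas, D. and King, A. (2016). OR Forum -- An algorithmic approach to linear regression. \emph{Operations Research}, 64(1):2--16.

\bibitem{BTT} Bien, J., Taylor, J., and Tibshirani, R. (2013). A lasso for hierarchical interactions. \emph{Annals of Statistics}, 41(3):1111--1141.

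\bibitem{CS} Ceria, S. and Soares, J. (1999). Convex programming for disjunctive convex optimization. \emph{Mathematical Programming}, 86:595--614.

\bibitem{CFGHL} Choi, S., Fattahi, S., G\'omez, A., Han, S., and Lozano, L. (2026). Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815.

\bibitem{FG} Frangioni, A. and Gentile, C. (2006). Perspective cuts for a class of convex 0--1 mixed integer programs. \emph{Mathematical Programming}, 106:225--236.

\bibitem{GL} G\"unl\"uk, O. and Linderoth, J. (2010). Perspective reformulations of mixed integer nonlinear programs with indicator variables. \emph{Mathematical Programming}, 124:183--205.

\bibitem{HG} Han, S. and G\'omez, A. (2025). Compact extended formulations for low-rank functions with indicator variables. \emph{Mathematics of Operations Research}. doi:10.1287/moor.2021.0281.

\bibitem{R} Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

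\bibitem{SK} Shafiee, S. and K{\i}l{\i}n\c{c}-Karzan, F. (2024). Constrained optimization of rank-one functions with indicator variables. \emph{Mathematical Programming}, 208:533--579. arXiv:2303.18158.

\bibitem{WAGK} Wei, L., Atamt\"urk, A., G\'omez, A., and K\"u\c{c}\"ukyavuz, S. (2024). On the convex hull of convex quadratic optimization problems with indicators. \emph{Mathematical Programming}, 204:703--737. arXiv:2201.00387.

\bibitem{WGK} Wei, L., G\'omez, A., and K\"u\c{c}\"ukyavuz, S. (2022). Ideal formulations for constrained convex optimization problems with indicator variables. \emph{Mathematical Programming}, 192:57--88. arXiv:2007.00107.

\end{thebibliography}

\end{document}
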